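# A Complexity Dichotomy for Linearizability Monitoring of Pools

Claude

*Autonomous unpublished manuscript*

### Unambiguous Histories with One Add Method, One Remove Method and an Emptiness Test

**Abstract.** Linearizability monitoring asks whether a recorded concurrent history agrees with a sequential specification. For *unambiguous* histories, where no value is added twice, polynomial time algorithms are known for a handful of data types, each by an argument of its own. It has not been clear which features of a specification make the problem tractable.

We answer this question for an infinite class of specifications. A *pool type* is a container type with one add method, one remove method and an exact emptiness test (and no peek) that treats values symmetrically, forgets removed values, and can always be drained. Stacks, queues, bags, their out-of-order relaxations and their bounded-capacity versions are all pool types. Let $q$ be the largest number such that each of the $q$ youngest stored values may be removed, however many values are stored. We prove that, for every fixed pool type, monitoring unambiguous histories is NP-complete if $3\le q<\infty$ and takes polynomial time otherwise.

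In particular, a stack that may return any of its top $k$ values can be monitored in polynomial time for $k\le2$, and monitoring it is NP-complete for every $k\ge3$. In the same setting, the queue that may return any of its $k$ oldest values can be monitored in $O(n\log n)$ time, and the FIFO queue of capacity $K$ in $O(n^3)$ time, even when $k$ and $K$ are part of the input.

## 1 Introduction

Linearizability [13] requires every history of a concurrent object to be explained by a legal sequential execution that respects real time. Testing tools check this one history at a time, and so must solve the *linearizability monitoring* problem. Gibbons and Korach [8] showed that the problem is NP-complete for registers, and that it becomes tractable when no value is written twice. The analogous *unambiguity* restriction is now standard for other data types, since a test harness can enforce it by tagging values.

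Which specifications are tractable under this restriction? Emmi and Enea [6] proposed a general answer, but Lee and Mathur [14] and Abdulla et al. [1] found an error in its proof. These two works give efficient algorithms for particular data structures. Lee and Mathur also identify the broad class of *container types*, whose specifications survive the deletion of values, and give a decrease-and-conquer template for it. The template needs a new subroutine for each type, and they leave open the tractability of any general class.

The question has remained unanswered even for close relatives of stacks and queues. Buffers often have a bounded capacity, and scalable implementations often relax the order in which values leave [2, 11]. Relaxed stacks and queues do appear in the experiments of [14], but as sources of histories that violate the strict specifications. Checking them against their intended specifications is a different problem.

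We study all these types together. Consider a container with one method that adds a value, one that removes a value, and an emptiness test. Under three further natural conditions, it is described by a downward closed set $D\subseteq\mathbb N^2$: a value may be removed when $i$ older and $j$ younger values are stored exactly if $(i,j)\in D$. We call these *pool types*. Let $q(D)$ be the least $j$ such that $(i,j)\notin D$ for some $i$, or $\infty$ if there is none. As our main contribution, **(C1)** *we show that, for every fixed pool type $D$, monitoring unambiguous histories is NP-complete if $3\le q(D)<\infty$, and is in P otherwise.*

Thus the class has a single source of hardness, namely behaving like a sufficiently relaxed stack when many values are stored. Our second contribution locates this boundary: **(C2)** *for the stack that may return any of its top $k$ values, monitoring unambiguous histories takes $O(n^5)$ time when $k=2$, and is NP-complete for every $k\ge3$.*

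In the general theorem, the degree of the polynomial depends on $D$. For two families of practical interest we remove this dependence: **(C3)** *unambiguous histories of the $k$-relaxed queue can be monitored in $O(n\log n)$ time, and those of the FIFO queue of capacity $K$ in $O(n^3)$ time, with $k$ and $K$ part of the input.*

All our results allow an unbounded number of processes. Our histories have no peek operations, as in [1] and unlike in [14]. Proofs not given in the text are in the appendices.

## 2 Preliminaries

### 2.1 Histories and Operations

An *operation* $o$ has a label, an invocation time $\mathsf{inv}(o)$ and a response time $\mathsf{res}(o)>\mathsf{inv}(o)$. The labels are $\mathtt{add}(v)$, $\mathtt{rem}(v)$ and $\mathtt{empty}$, where $v$ ranges over an infinite set of values. A *history* $H$ is a finite set of operations, and $n$ denotes its size. It is *unambiguous* if each of its values has exactly one $\mathtt{add}$ and at most one $\mathtt{rem}$. We omit process identifiers, since every operation may have its own process.

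### 2.2 The Linearizability Monitoring Problem

**Linearizability.** A *sequential specification* is a prefix-closed set of label sequences, called *legal*. A *linearization* of $H$ gives the operations distinct times, each strictly between the operation's invocation and response. The history is *linearizable* if some linearization orders its labels legally. The monitoring problem asks whether a given history is linearizable.

Write $o\prec o'$ if $\mathsf{res}(o)\le\mathsf{inv}(o')$. An ordering of $H$ comes from a linearization exactly when it extends $\prec$. To realize such an ordering, place each operation just after the latest invocation among itself and its predecessors.

**Squeezing.** Suppose that $s<t$, all invocations are before $t$, and all responses are after $s$. Clipping every operation to $(s,t)$ leaves $\prec$ unchanged. Hence any linearization can be *squeezed* into $(s,t)$ without changing its order. This is the Tightening Lemma of [14].

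## 3 Linearizability Monitoring for Pool Types

### 3.1 Pool Types

We only consider sequences in which no value is added twice. A value is *stored* after a sequence if it has been added and not removed.

**Definition 3.1 (Pool Type).** Consider a specification in which the sequence $\mathtt{add}(v)$ is legal, only stored values can be removed, and $\mathtt{empty}$ is allowed exactly when nothing is stored. It is a *pool type* if it has the following properties.

1. *Container* [14]. Deleting all operations of a value preserves legality.
2. *Symmetric.* Renaming values bijectively preserves legality.
3. *Forgetful.* Let $\tau$ be legal, and let $\tau'$ consist of its additions of the values that are still stored. Then $\tau\cdot o$ is legal iff $\tau'\cdot o$ is.
4. *Drainable.* Every legal sequence can be legally extended, by removals only, until nothing is stored.

These conditions have a concrete form. A *policy* is a nonempty set $D\subseteq\mathbb N^2$ that is downward closed in both coordinates. Its *capacity* is $K(D)=\sup\{i+j+1:(i,j)\in D\}$. It defines the following labeled transition system, whose paths we call *runs*.

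> **Pool with policy $D$.** States are lists of values, oldest first. The initial state is the empty list $\epsilon$.
>
> - $s\xrightarrow{\mathtt{add}(v)}s\cdot v$ if $|s|<K(D)$.
> - $s\cdot v\cdot s'\xrightarrow{\mathtt{rem}(v)}s\cdot s'$ if $(|s|,|s'|)\in D$.
> - $\epsilon\xrightarrow{\mathtt{empty}}\epsilon$.

**Proposition 3.2.** *The pool types are exactly the specifications defined by policies.*

### 3.2 The Dichotomy

With the convention $\min\varnothing=\infty$, let
$$p(D)=\min\{i:(i,j)\notin D\text{ for some }j\},\qquad q(D)=\min\{j:(i,j)\notin D\text{ for some }i\}.$$
The $p$ oldest and the $q$ youngest values can always be removed. In other words, $D$ contains
$$D_{p,q}=\{(i,j):i<p\text{ or }j<q\}.$$
Any further freedom is confined to short lists.

**Lemma 3.3.** *If $D\ne\mathbb N^2$, then $p$ and $q$ are finite, and there is $B\ge\max(p,1)$ such that $D$ and $D_{p,q}$ allow the same removals from lists of length greater than $B$.*

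**Theorem 3.4 (C1).** *Fix a policy $D$. Linearizability monitoring for unambiguous histories of $D$ is NP-complete if $3\le q(D)<\infty$, and can be solved in polynomial time otherwise.*

| Data type | $(i,j)\in D$ iff | $(p,q)$ | Complexity |
|---|---|---|---|
| stack | $j=0$ | $(0,1)$ | $O(n\log n)$ [14] |
| queue | $i=0$ | $(1,0)$ | $O(n\log n)$ [1, 14] |
| 2-stack | $j<2$ | $(0,2)$ | $O(n^5)$ |
| $k$-stack, $k\ge3$ | $j<k$ | $(0,k)$ | NP-complete |
| $k$-queue | $i<k$ | $(k,0)$ | $O(n\log n)$ |
| removal at an unspecified end | $i=0$ or $j=0$ | $(1,1)$ | P |
| queue of capacity $K$ | $i=0$ and $j<K$ | $(0,0)$ | $O(n^3)$ |
| $k$-stack of fixed capacity $K$ | $j<k$ and $i+j<K$ | $(0,0)$ | P |
| queue that is unordered when short | $i=0$ or $i+j<8$ | $(1,0)$ | P |

Section 5 treats relaxed stacks and proves the hardness part. Section 6 treats the remaining policies $D_{p,q}$ with $q\le2$, and Section 7 treats finite policies. Section 8 combines these algorithms.

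## 4 Standardizing Unambiguous Histories

The preprocessing of [14] extends to all pool types. Write $(a_v,b_v)$ for the interval of $\mathtt{add}(v)$ and $(c_v,d_v)$ for that of $\mathtt{rem}(v)$. An unambiguous history is *standardized* if it has no $\mathtt{empty}$ operations, every value is removed, all endpoints are distinct, and $a_v<c_v$ and $b_v<d_v$ for all $v$.

**Lemma 4.1.** *For any policy, given an unambiguous history, one can in $O(n\log n)$ time either conclude that it is not linearizable or compute an equi-linearizable standardized history.*

From now on, the input to our algorithms is standardized, and $V$ is its set of values.

**Schedules.** A *schedule* gives each value a *lifetime* $(x_v,y_v)$ with $x_v\in(a_v,b_v)$, $y_v\in(c_v,d_v)$ and $x_v<y_v$. These times are distinct from each other and from all endpoints. We say that

- $u$ *encloses* $v$ if $x_u<x_v<y_v<y_u$, and
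- $u$ *crosses* $v$ if $x_v<x_u<y_v<y_u$.

These are the older and the younger values stored when $v$ is removed. A schedule is therefore legal iff, for each $v$, the numbers of values enclosing and crossing $v$ form a pair in $D$. The capacity needs no separate check, because the list is longest just before some removal.

For $x<y$, put
$$\mathrm{Rel}(x,y)=\{w:a_w<x,\ c_w<y\},\qquad \mathrm{Live}(x,y)=\{w:x<b_w,\ y<d_w\}.$$
A value *fits* $(x,y)$ if it lies in both sets, that is, if it could be given this lifetime.

**Cells.** The endpoints cut the time axis into $O(n)$ open *cells*. We identify each cell with one time inside it.

**Anchored and floating values.** A value is *anchored* if $b_v<c_v$. It is then stored throughout its *critical interval* $[b_v,c_v]$ in every schedule. Otherwise it is *floating*.

**Lemma 4.2.** *If $q(D)\ge1$, deleting the floating values gives an equi-linearizable history.*

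*Proof.* Deletion preserves legality. Conversely, a floating $v$ can be added and immediately removed at a time in $(c_v,b_v)$, since $(i,0)\in D$ for all $i$. ∎

## 5 The $k$-stack Data Structure

### 5.1 Linearizability monitoring for unambiguous 2-stack histories

By Lemma 4.2, assume that all values are anchored. Consider a part of a run that builds on an untouched portion of the stack and leaves at most one new value behind. Any number of further values can be added just before this part and removed, in reverse order, just after it, because at most one value lies above them. So a value whose operations reach both ends of such a part causes no difficulty. This extends the treatment of extreme values in [1] and of potentially bottom values in [14].

For cells $l\le r$, let $\mathrm{Span}(l,r)=\{w:l<b_w,\ c_w<r\}$. A value in this set *wraps* $(l,r)$ if $a_w<l$ and $r<d_w$. Let $\mathrm{Core}(l,r)$ consist of the values of $\mathrm{Span}(l,r)$ that do not wrap $(l,r)$. Enlarging the window can only enlarge its core.

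We derive facts $[l,r,u]$ with $u\in V\cup\{\bot\}$. Such a fact says that the window can be completed leaving only $u$ behind, or nothing if $u=\bot$.

> **(R1)** Derive $[l,r,\bot]$ if $\mathrm{Core}(l,r)=\varnothing$.
>
> **(R2)** Derive $[t,t,u]$ if $a_u<t<b_u$.
>
> **(R3)** Suppose that $[l,m,v]$ and $[m,r,u]$ are derived, and no value of $\mathrm{Core}(l,r)\setminus\{v\}$ has $m$ in its critical interval.
> - (a) If $v=\bot$ or $c_v<r<d_v$, derive $[l,r,u]$.
> - (b) If $u=\bot$, derive $[l,r,v]$.

**Lemma 5.1.** *A standardized history without floating values is linearizable as a 2-stack iff $[l,r,\bot]$ is derivable for the first cell $l$ and the last cell $r$.*

There are $O(n^5)$ rule instances, and their side conditions can be tabulated in $O(n^4)$ time. This gives the following.

**Theorem 5.2 (C2).** *Linearizability monitoring for unambiguous 2-stack histories takes $O(n^5)$ time.*

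### 5.2 Intractability for $k\ge3$

With three removable positions, we can cover the time axis by a chain of *guards*, each crossed by the next, and still leave each guard room for exactly one more crossing value. These places become a scarce resource. In our reduction, choosing a truth value forces a group of *tokens* to be added early, and the tokens compete for the places.

Fix $D$ with $3\le q<\infty$, and let $B$ be as in Lemma 3.3. Let $\varphi$ be a CNF formula with variables $z_1,\dots,z_\nu$ and clauses $C_1,\dots,C_m$, each with three literal occurrences. Put $N=3m+\nu$. We write $h{:}t$ for the time $20h+t$, and call $h$ its *phase*.

For each occurrence of $z_j$ in a clause $C_t$, create one *true token* and one *false token* of $z_j$. The token whose truth value satisfies the literal has *threshold* $\theta=3t-2$. The other has threshold $\theta=3t-1$. The history $H_\varphi$ consists of the following values.

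| Values | Interval of $\mathtt{add}$ | Interval of $\mathtt{rem}$ |
|---|---|---|
| $B$ ballast values | $(0{:}0,\ 0{:}1)$ | $((N{+}2){:}2,\ (N{+}2){:}3)$ |
| guard $g_h$, $1\le h\le N+1$ | $((h{-}1){:}1,\ (h{-}1){:}2)$ | $(h{:}7,\ h{:}14)$ |
| $q-3$ pads for each $1\le h\le3m$ | $(h{:}3,\ h{:}4)$ | $(h{:}17,\ h{:}18)$ |
| $q-2$ pads for each $3m<h\le N$ | $(h{:}3,\ h{:}4)$ | $(h{:}17,\ h{:}18)$ |
| true token of $z_j$, with $h=3m+j$ | $(\theta{:}0,\ h{:}6)$ | $(h{:}11,\ (N{+}2){:}1)$ |
| false token of $z_j$, with $h=3m+j$ | $(\theta{:}0,\ h{:}10)$ | $(h{:}15,\ (N{+}2){:}1)$ |

**Lemma 5.3.** *$H_\varphi$ is linearizable for $D$ iff $\varphi$ is satisfiable.*

The history is unambiguous and has linearly many operations. For a fixed policy, a proposed ordering can be checked in polynomial time, so the problem is in NP.

**Theorem 5.4 (C2).** *If $3\le q(D)<\infty$, linearizability monitoring for unambiguous histories of $D$ is NP-complete. In particular, this holds for the $k$-stack for every $k\ge3$.*

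## 6 The $k$-queue and Two-Ended Pools

We now consider $D_{p,q}$ with $1\le p<\infty$ and $q\le2$. The case $q=0$ is the $p$-queue. When $q\ge1$, the history does not tell us from which end a value was removed.

### 6.1 Escape schedules

A value that will leave from the old end soon stops interacting with the young end. From that moment we can forget it, provided that it can reach the old end in time. This proviso turns out to be a deadline that can be computed in advance.

Let $\beta_v$ be the $p$-th smallest element of $\{b_u:c_u>d_v\}$, or $\infty$ if this set has fewer than $p$ elements. Put $\gamma_v=\min(\beta_v,d_v)$. Note that $d_v<d_u$ implies $\gamma_v\le\gamma_u$.

**Definition 6.1 (Escape Schedule).** An *escape schedule* gives each value an addition time $x_v\in(a_v,b_v)$ and an exit time $e_v>x_v$, between which it is stored. These times are distinct from each other and from all endpoints. Each exit is of one of two kinds.

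1. A *pop*: $c_v<e_v<d_v$, and fewer than $q$ younger values are stored.
2. An *escape*: $e_v<\gamma_v$, and no other value is stored.

**Lemma 6.2.** *Let $1\le p<\infty$ and $q\le2$. A standardized history is linearizable for $D_{p,q}$ iff it has an escape schedule.*

When $q=0$, all values must escape. This is possible iff $a_v<\gamma_v$ for all $v$, since each value can then be added and escape just after $a_v$. The resulting condition can be checked by a sweep with a balanced search tree.

**Theorem 6.3 (C3).** *A standardized history is linearizable as a $k$-queue iff, for every $v$, fewer than $k$ values $u$ satisfy $b_u<a_v$ and $d_v<c_u$. Hence monitoring unambiguous $k$-queue histories takes $O(n\log n)$ time, with $k$ part of the input.*

### 6.2 Linearizability monitoring for two-ended pools

Let $q\in\{1,2\}$. We delete the floating values and then compute the deadlines $\gamma_v$ once. The algorithm is a form of decrease-and-conquer [14] that removes a block of values at each step.

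Consider a set $W\subseteq V$ and a cell $s$ with $s<b_w$ for all $w\in W$. Call $(W,s)$ *solvable* if $W$ has an escape schedule, for the fixed deadlines, that uses no cell before $s$.

**Definition 6.4 (First Block).** A *first block* of $(W,s)$ at a cell $t\ge s$ is a nonempty set $X=\{w\in W:b_w<t\}\cup U$, where $U\subseteq W$ and $|U|\le1$, such that:

1. $c_w<t$ for $w\in X\setminus U$, and $a_u<t<\gamma_u$ for $u\in U$;
2. the operations of $X$, without the removal of the value in $U$, are linearizable as a $q$-stack.

**Lemma 6.5.** *Let $W\neq\varnothing$. If $(W,s)$ has no first block, it is not solvable. If $X$ is a first block at the earliest cell $t$ that has one, then $(W,s)$ is solvable iff $(W\setminus X,t)$ is.*

```
Algorithm 1: Monitoring for D(p,q), with p ≥ 1 and q ∈ {1,2}
  W ← the anchored values;  s ← the first cell
  while W ≠ ∅:
      if (W,s) has no first block: return false
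      let X be a first block at the earliest possible cell t
      W ← W \ X;  s ← t
  return true
```

Each iteration tests $O(n^2)$ candidates $(t,U)$, using the stack monitor of [1] or [14] when $q=1$, and Theorem 5.2 when $q=2$. These monitors also cover the case $p=0$.

**Theorem 6.6.** *For finite $p$ and $q\le2$ with $p+q\ge1$, linearizability monitoring for unambiguous histories of $D_{p,q}$ takes polynomial time.*

## 7 Bounded Pools

### 7.1 Linearizability monitoring for finite policies

Let $D$ be finite, with capacity $K$. There are only polynomially many lists, but this alone does not give an algorithm. Floating values can no longer be ignored. Many of them may be pending at once, and a left-to-right search would have to remember which ones it has completed.

We instead split time recursively, at points where the relevant set has a short description. Splitting at the job with the latest deadline is an idea from scheduling [4]. Here the jobs can be nested, so we must descend through a chain of them to find the splitting point.

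**Definition 7.1 (Simple Sets).** A set of values is *$\eta$-simple* if it is a Boolean combination of at most $\eta$ sets, each of the form $\{w:a_w<t\}$, $\{w:b_w<t\}$, $\{w:c_w<t\}$ or $\{w:d_w<t\}$.

For fixed $\eta$, these sets can be enumerated in polynomial time. The sets $\mathrm{Rel}(x,y)$ and $\mathrm{Live}(x,y)$ are 2-simple. So are singletons, because endpoints are distinct.

Given a schedule, let $\mathrm{In}(l,r)$ be the set of values whose lifetimes lie inside the time window $(l,r)$.

**Lemma 7.2.** *There is $\eta=O(K^2)$ with the following property. Every linearizable standardized history has a legal schedule for which time can be recursively split in two, down to windows with at most one operation, so that $\mathrm{In}(l,r)$ is $\eta$-simple for every window that occurs.*

**The algorithm.** Consider triples $(L,X,R)$, where $L$ and $R$ are lists of at most $K$ distinct values and $X$ is an $\eta$-simple set disjoint from both. The *operations* of the triple are the removals of $L\setminus R$, the additions of $R\setminus L$, and both operations of each value in $X$. Repeatedly accept a triple if one of the following holds.

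1. It has at most one operation, and its operations form a run from $L$ to $R$.
2. Its operations are partitioned by accepted triples $(L,X_1,M)$ and $(M,X_2,R)$, and no operation of the second precedes one of the first under $\prec$.

By induction, the operations of an accepted triple can be ordered, consistently with $\prec$, into a run from $L$ to $R$. Conversely, each window of Lemma 7.2, with the lists at its two ends, gives an accepted triple. So the history is linearizable iff $(\epsilon,V,\epsilon)$ is accepted. There are polynomially many triples.

**Theorem 7.3.** *For every fixed finite policy, linearizability monitoring for unambiguous histories takes polynomial time.*

### 7.2 Linearizability monitoring for bounded FIFO queues

For the FIFO queue, the dependence on $K$ can be removed. All lifetimes can be shrunk onto one staircase that is determined by the history. What remains is a system of difference constraints.

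**Theorem 7.4 (C3).** *Linearizability monitoring for unambiguous histories of the FIFO queue of capacity $K\ge1$ takes $O(n^3)$ time, with $K$ part of the input.*

## 8 Arbitrary Pool Types

It remains to treat an infinite policy $D$ with $q\le2$. By Lemma 3.3, $p+q\ge1$. Let $B$ be as in that lemma, and put
$$D'=\{(i,j)\in D:i+j<2B\}.$$
A run of $D$ alternates between runs of the finite policy $D'$ and runs of $D_{p,q}$. We can monitor both kinds, so it suffices to show that the switches can be confined to polynomially many configurations. If $q\ge1$, we first delete the floating values.

**The checkpoint graph.** Fix a constant $\eta$. For an $\eta$-simple set $P$ and a list $L$ of at most $B$ distinct values outside $P$, let $\mathrm{Ops}(P,L)$ consist of all operations of $P$ and the additions of $L$. The pair $(P,L)$ is a *checkpoint* if $\mathrm{Ops}(P,L)$ is downward closed under $\prec$.

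There is an edge from $(P,L)$ to $(P',L')$ if $\mathrm{Ops}(P,L)\subseteq\mathrm{Ops}(P',L')$ and the difference can be ordered, consistently with $\prec$, into a run of $D'$ or of $D_{p,q}$ from $L$ to $L'$.

**Lemma 8.1.** *For fixed $D$ and $\eta$, the checkpoint graph can be built in polynomial time.*

**Lemma 8.2.** *There is $\eta$, depending only on $D$, such that the history is linearizable iff the checkpoint graph has a path from $(\varnothing,\epsilon)$ to $(V,\epsilon)$.*

*Proof of Theorem 3.4.* If $q=\infty$, then $D=\mathbb N^2$ and every standardized history is linearizable. If $3\le q<\infty$, apply Theorem 5.4. If $q\le2$, apply Theorem 7.3 when $D$ is finite, and Lemmas 8.1 and 8.2 when it is infinite. ∎

## 9 Related Work and Discussion

**Linearizability and its monitoring.** After the work on registers in [8], Gibbons, Bruno and Phillips [7] studied testing for stacks, queues and priority queues. The closest works to ours are those of Lee and Mathur [14] and Abdulla et al. [1]. We take container types, standardization and the decrease-and-conquer viewpoint from [14]. The case $k=1$ of the criterion in Theorem 6.3 is the known characterization of queue violations [1, 5, 12]. The algorithms of [14] also handle peek operations, sets and priority queues, which lie outside our class.

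Lee and Mathur [15] give fixed parameter algorithms for several classes of types. They do not assume unambiguity, and their running times are exponential in the number of processes. Our checkpoint graph can be seen as a polynomial size substitute for the frontier graphs of [8, 15].

**Relaxed specifications.** Quantitative relaxations were developed by Afek et al. [2] and Henzinger et al. [11]. Our $k$-stack and $k$-queue are out-of-order relaxations that may skip $k-1$ values, with the emptiness test left exact. The corresponding problem for registers is $k$-atomicity verification, studied by Golab et al. [9, 10]. We know of no published complexity classification for monitoring relaxed or bounded stacks and queues.

**The reach of decrease-and-conquer.** For container types, linearizability-preserving values can be found in polynomial time iff monitoring is tractable [14]. Theorem 3.4 therefore also determines, assuming $\mathrm P\ne\mathrm{NP}$, the pool types for which that template has a polynomial time implementation on unambiguous histories.

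## 10 Conclusions and Future Work

We classified the complexity of monitoring unambiguous histories for all pool types. The problem is NP-complete when a long pool allows removal from its three youngest positions without allowing removal from every position. It is tractable in all other cases.

Our hardness result persists when further methods are added, but we have not extended the algorithms to peek operations or to several remove methods. The algorithms of Sections 7.1 and 8 have large exponents that depend on the policy, and we have not implemented any of the algorithms. Whether a single exponent suffices for all tractable policies remains open.

## A Proofs from Sections 3 and 4

Throughout the appendices, "just after" and "just before" mean close enough that no other event or endpoint intervenes.

**Proof of Proposition 3.2.** Given a pool type, let $D$ consist of the pairs $(i,j)$ for which
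$$\mathtt{add}(v_1)\cdots\mathtt{add}(v_{i+j+1})\cdot\mathtt{rem}(v_{i+1})$$
is legal. By symmetry, this does not depend on the choice of distinct values. The container property makes $D$ downward closed, and drainability gives $(0,0)\in D$.

By drainability and prefix closure, $s\ge1$ consecutive additions from the initial state are legal iff some $(i,j)\in D$ has $i+j+1=s$, that is, iff $s\le K(D)$. By forgetfulness and induction on length, the legal sequences are exactly those of the transition system of $D$.

Conversely, this system is symmetric and forgetful by construction. Downward closure makes it a container. It also ensures that every list of length between $1$ and $K(D)$ has a removable value. ∎

**Proof of Lemma 3.3.** Any pair outside $D$ bounds both $p$ and $q$. Choose $j_0$ and $i_0$ with $(p,j_0)\notin D$ and $(i_0,q)\notin D$. A pair $(i,j)\in D\setminus D_{p,q}$ has $i\ge p$ and $j\ge q$, so downward closure gives $j<j_0$ and $i<i_0$. Take $B=\max(i_0+j_0,p,1)$. ∎

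**Proof of Lemma 4.1.** Give all values that lack a removal mutually concurrent removals after the end of the history. By drainability and prefix closure, the result is equi-linearizable. Perturb the endpoints to be distinct, putting responses before invocations in ties. This preserves $\prec$.

If $d_v<a_v$ for some $v$, reject. Otherwise, one endpoint at a time, move $b_v$ just before $d_v$ if $b_v>d_v$, and move $c_v$ just after $a_v$ if $c_v<a_v$. Every precedence so created already follows from the fact that $\mathtt{add}(v)$ must come before $\mathtt{rem}(v)$.

If the critical intervals cover the interval of some $\mathtt{empty}$ operation, reject. Otherwise delete the $\mathtt{empty}$ operations. This clearly preserves linearizability.

For the converse, choose for each deleted operation a time in its interval that is outside all critical intervals and is not an endpoint. Take these times distinct, list them as $t_1<\dots<t_g$, and put $t_0=-\infty$ and $t_{g+1}=\infty$. Let $V_i=\{v:t_i<b_v<t_{i+1}\}$. All responses of $V_i$ are after $t_i$. All its invocations are before $t_{i+1}$, since $t_{i+1}$ is in no critical interval. Project a legal linearization onto each $V_i$ and squeeze it into $(t_i,t_{i+1})$. The concatenation is legal, and nothing is stored at any $t_i$.

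All steps can be carried out by sorting and binary search. ∎

## B Proofs from Section 5

**Proof of Lemma 5.1.** In this proof, runs are 2-stack runs that start from $\epsilon$ and whose operations are placed, in order, in cells of their own intervals. A run *leaves* $u$ if it ends in the list $u$, or in $\epsilon$ when $u=\bot$.

*Soundness.* We show that each derived fact $[l,r,u]$ has a run in cells $l,\dots,r$ that leaves $u$, and that adds and removes every value of $\mathrm{Span}(l,r)\setminus\{u\}$. We may use several copies of a value, regarded as distinct, and delete the surplus copies afterwards.

The values that wrap $(l,r)$ can always be included. Add them at the start, in cell $l$, and remove them in reverse order at the end, in cell $r$. Only the value left behind lies above them. This settles (R1). Rule (R2) is immediate, since $\mathrm{Span}(t,t)=\varnothing$.

For (R3), execute the second run after the first. This is legal because legality depends only on younger values. In case (a) with $v\ne\bot$, then remove $v$ in cell $r$. At most $u$ lies above it. By the side condition, every value of $\mathrm{Span}(l,r)$ equals $v$, wraps $(l,r)$, or belongs to $\mathrm{Span}(l,m)\cup\mathrm{Span}(m,r)$. So all required values are included.

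*Completeness.* Let $\rho$ be a run in cells $l,\dots,r$ that leaves $u$ and adds every value of $\mathrm{Core}(l,r)$. Assume that $r<d_u$ if $u\ne\bot$. We derive $[l,r,u]$ by induction on the length of $\rho$. If $\rho$ is empty, (R1) applies.

Otherwise let the last operation $o$ be in cell $r'$. A value of $\mathrm{Core}(l,r)$ with $c_w>r'$ is not removed by $\rho$, so it equals $u$. Moreover $u\notin\mathrm{Core}(r',r)$, since $a_u<r'$ and $r<d_u$. Thus (R1) gives $[r',r,\bot]$, and (R3b) derives $[l,r,u]$ from $[l,r',u]$. We may therefore assume that $r'=r$.

Suppose that $o$ is an addition. Then it adds $u$ to the empty list, and $u\notin\mathrm{Core}(l,r)$ because $b_u>r$. Induction gives $[l,r,\bot]$, rule (R2) gives $[r,r,u]$, and (R3a) applies.

Suppose that $o$ is a removal. Let $v$ be the oldest value stored just before $o$. Split $\rho=\rho_1\rho_2$ at the first moment at which $v$ is the oldest, and let $m$ be the cell of the last operation of $\rho_1$. The list at this moment is exactly $v$. Indeed, either $v$ has just been added to the empty list, or the value below it has just been removed, and that value had only one value above it.

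Either $o$ removes $v$, or $v=u$. In both cases $a_v<m$ and $r<d_v$, so $v\notin\mathrm{Core}(m,r)$. Since only $v$ is stored at the split, we have the following.

- Every value of $\mathrm{Core}(l,m)$ is added in $\rho_1$.
- Every value of $\mathrm{Core}(m,r)$ is added in $\rho_2$.
- No value of $\mathrm{Core}(l,r)\setminus\{v\}$ has $m$ in its critical interval.

Induction on $\rho_1$ gives $[l,m,v]$. If $o$ removes $v$, then $\rho_2$ without $o$ is a run that leaves $u$. Induction gives $[m,r,u]$, and (R3a) applies. If $v=u$, then $\rho_2$ is a run that leaves $\bot$. Induction gives $[m,r,\bot]$, and (R3b) applies. ∎

**Proof of Lemma 5.3.** Given a truth assignment, call a token *selected* if its truth value is the one assigned to its variable. Each clause has three selected tokens.

($\Rightarrow$) Take a legal linearization. Whenever a non-ballast value is removed, the $B\ge p$ ballast values are stored and older. By Lemma 3.3, at most $q-1$ younger values are stored.

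Let $h=3m+j$. Set $z_j$ to true if $g_h$ is removed by time $h{:}10.5$, and to false otherwise. By the table, every selected token $w$ of $z_j$ is stored when $g_h$ is removed. The guard $g_{h+1}$ and the $q-2$ pads of phase $h$ are already $q-1$ younger values. So $w$ is older than $g_h$.

Let $f(w)$ be the largest index such that $g_{f(w)}$ is older than $w$. If $w$ has threshold $\theta$, then $g_\theta$ is added before time $\theta{:}0$, so $\theta\le f(w)<h$. The token $w$ is added before $g_{f(w)+1}$ and removed in phase $h$ or later. Hence it is stored, and younger, when $g_{f(w)}$ is removed.

Counting the next guard and the pads, a guard with index in $(3m,N]$ has room for no such token, and a guard with index at most $3m$ has room for one. So $f$ maps the selected tokens injectively into $\{1,\dots,3m\}$.

If $C_t$ were false, then $3(m-t)+3$ selected tokens would have threshold at least $3t-1$. Only $3(m-t)+2$ indices are available to them. Thus $\varphi$ is satisfied.

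($\Leftarrow$) Take a satisfying assignment. Give the three selected tokens of $C_t$ the indices $3t-2$, $3t-1$ and $3t$, using the first for a token of a true literal. Each index is at least the token's threshold. Add the token with index $h$ in $(h{:}0,h{:}1)$. Remove all selected tokens, youngest first, in $((N{+}2){:}0,(N{+}2){:}1)$.

In phase $h=3m+j$, proceed as follows.

- If $z_j$ is true, remove $g_h$ at $h{:}8$. Add the false tokens of $z_j$ in $(h{:}9,h{:}10)$, and remove them youngest first in $(h{:}15,h{:}16)$.
- If $z_j$ is false, add the true tokens of $z_j$ in $(h{:}5,h{:}6)$, and remove them youngest first in $(h{:}11,h{:}12)$. Remove $g_h$ at $h{:}13$.

Place all other operations anywhere in their intervals, removing the pads of each phase, and the ballast, youngest first.

When $g_h$ with $h\le N$ is removed, the younger stored values are $g_{h+1}$, the pads of phase $h$, and one token if $h\le3m$. These are $q-1$ values. Every other removal takes the youngest value. So the linearization is legal. ∎

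## C Proofs from Section 6

**Proof of Lemma 6.2.** ($\Rightarrow$) Take a legal schedule. Let $Q$ be the set of values enclosed by fewer than $p$ values, and let $S=V\setminus Q$. Each value of $S$ is crossed by fewer than $q$ values, hence by at most one. No value of $S$ encloses a value of $Q$, because enclosure is transitive. So a value of $Q$ that is added while $w\in S$ is stored is the unique value crossing $w$.

Keep all addition times, and let the values of $S$ pop at their removal times. For $v\in Q$, define $e_v$ as follows.

- If no value of $S$ is stored at $x_v$, put $e_v$ just after $x_v$.
- Otherwise let $w$ be the oldest such value, and put $e_v$ just after $y_w$.

In both cases $e_v<y_v<d_v$.

We claim that every value $u\ne v$ stored at time $e_v$ in the original schedule belongs to $Q$ and is older than $v$. This is clear in the first case. In the second, $u$ does not cross $w$, so it is older than $w$. It was therefore stored at $x_v$, and $u\notin S$ by the choice of $w$.

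Such a $u$ has $e_u<x_v$. Otherwise $u$ and $v$ would both cross the value of $S$ that defines $e_u$. Hence $v$ is alone when it exits in the new schedule.

Any $u$ with $b_u<e_v$ and $c_u>d_v$ is stored at $e_v$ in the original schedule, so by the claim it encloses $v$. There are fewer than $p$ such values, and thus $e_v<\beta_v$. So the exit of $v$ is an escape. The pops are valid because we have only moved exits earlier.

($\Leftarrow$) Take an escape schedule. We first arrange that, for all escaping values $u$ and $v$,
$$e_u<e_v\ \text{ and }\ c_u>d_v\quad\Longrightarrow\quad b_u<e_v.\tag{1}$$
Process the escaping values $u$ in increasing order of $d_u$. If some escaping $v$ has $d_v<c_u$ and $e_u<e_v<b_u$, take the one with the largest $e_v$, and move both events of $u$ to just after $e_v$. This is valid: nothing is stored then, $a_u<e_v<b_u$, and $e_v<\gamma_v\le\gamma_u$. Every escaping $v$ with $d_v<c_u$ has already been processed and never moves again. So (1) holds at the end.

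For an escaping $v$, let $\lambda_v$ be the $p$-th largest $c_u$ among the escaping values with $e_u<e_v$, or $-\infty$ if there are fewer than $p$ of them. By (1) and $e_v<\beta_v$, fewer than $p$ of these values have $c_u>d_v$. Hence $\lambda_v<d_v$.

Remove $v$ just after $\max(c_v,e_v,\lambda_v)$, breaking ties in the order of escape. This time lies in $(c_v,d_v)$. Keep all additions and pops. We check that the resulting schedule is legal.

An escaping value that was added during the lifetime of a popped value $w$ could not escape before $w$ was popped. So postponing exits creates no new value crossing $w$, and $w$ is crossed by fewer than $q$ values.

Now suppose that $u$ encloses an escaping $v$. Since $v$ was alone at $e_v$, the value $u$ had escaped earlier. So $e_u<e_v$ and $\lambda_u\le\lambda_v$. As $u$ is removed after $v$, we must have $c_u>\lambda_v$. There are fewer than $p$ such values. ∎

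**Proof of Lemma 6.5.** Suppose that $X$ is a first block at $t$ and that $(W\setminus X,t)$ is solvable. The operations in condition 2 of Definition 6.4 are invoked before $t$ and respond after $s$. Squeeze their linearization into cells $s,\dots,t$. If $U=\{u\}$, then $u$ is left alone and can escape in cell $t$. Follow this with the escape schedule of $W\setminus X$. So $(W,s)$ is solvable.

Conversely, take an escape schedule for $(W,s)$. Consider the first exit after which nothing is stored, and let $t'$ be its cell. Every earlier exit is a pop. The values popped so far have $b_w<c_w<t'$, and every value with $b_w<t'$ has been added and has exited. So the values that have exited form a first block at $t'$, where $U$ contains the last one if it escaped. In particular, a first block exists.

Let $X$ be a first block at the earliest cell $t$, so that $t\le t'$. Delete $X$ from the escape schedule. The remaining values have $t<b_w<c_w$, and none escapes before cell $t'$. So all remaining events before cell $t$ are additions, and they can be delayed, in order, to the beginning of cell $t$. Thus $(W\setminus X,t)$ is solvable. ∎

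## D Proofs from Section 7

For a schedule, let $\mathrm{Fin}(t)$ be the set of values removed before time $t$.

**Proof of Lemma 7.2.** Legality depends only on the set of lifetimes. Fix the set of lifetimes of some legal schedule. Among the bijective assignments of values to lifetimes that they fit, choose one that maximizes $\sum_v b_vx_v$. We claim that
$$b_w<b_v,\quad w\in\mathrm{Rel}(x_v,y_v),\quad y_v<x_w\quad\Longrightarrow\quad w\text{ is stored at time }b_v.\tag{2}$$
We have $x_w<b_w<b_v$, so the conclusion can fail only if $y_w<b_v$. In that case
$$a_v<c_v<y_v<x_w<y_w<b_v<d_v,$$
so $v$ fits $(x_w,y_w)$. Also $w$ fits $(x_v,y_v)$, since $y_v<b_w<d_w$. Exchanging the two lifetimes increases the sum by $(b_v-b_w)(x_w-x_v)>0$. This contradiction proves (2).

*The splitting.* Start with a window that contains the whole history. If $\mathrm{In}(l,r)=\varnothing$, split $(l,r)$ arbitrarily down to single operations.

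Otherwise let $v_1$ be the value of $\mathrm{In}(l,r)$ with the largest $b$, and put $\kappa(l,r)=b_{v_1}$. As long as $v_i$ encloses some value, let $v_{i+1}$ be the enclosed value with the largest $b$. This ends with a value $v_g$, where $g\le K$, and we have $b_{v_1}>\dots>b_{v_g}$. Split at a time $m$ in the lifetime of $v_g$ at which no event occurs. Neither part contains the lifetime of $v_1$, so the recursion terminates.

*The set $\mathrm{Fin}(m)\cap\{w:b_w\le\kappa(l,r)\}$ is $O(K^2)$-simple.* Put $b_{v_{g+1}}=-\infty$, and consider a value $w$ with $b_{v_{i+1}}<b_w\le b_{v_i}$. It is not enclosed by $v_i$. Set aside $v_i$ and the at most $3K$ values stored at time $x_{v_i}$, $y_{v_i}$ or $b_{v_i}$. For any other such $w$ there are two cases.

- It is removed before $x_{v_i}$. Then $w\in\mathrm{Fin}(m)$ and $w\in\mathrm{Rel}(x_{v_i},y_{v_i})$.
- It is added after $y_{v_i}$. Then $w\notin\mathrm{Fin}(m)$, and $w\notin\mathrm{Rel}(x_{v_i},y_{v_i})$ by (2).

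So on each of at most $K$ ranges of $b_w$, the set $\mathrm{Fin}(m)$ agrees with a 2-simple set up to $3K+1$ values. This proves the claim.

*The windows.* Let $(l,r)$ be a window of the splitting with $\mathrm{In}(l,r)\neq\varnothing$, and let $L$ be the set of values stored at $l$. Then
$$\mathrm{In}(l,r)=\bigl(\mathrm{Fin}(r)\setminus(\mathrm{Fin}(l)\cup L)\bigr)\cap\{w:b_w\le\kappa(l,r)\}.$$
Each of $l$ and $r$ is either an end of the initial window, where $\mathrm{Fin}$ is $\varnothing$ or $V$, or the splitting point of an enclosing window, whose $\kappa$ is at least $\kappa(l,r)$. So in this formula both $\mathrm{Fin}(l)$ and $\mathrm{Fin}(r)$ can be replaced by $O(K^2)$-simple sets. Since $|L|\le K$, the lemma follows. ∎

**Proof of Theorem 7.4.** Number the cells $1,\dots,N$. In this proof, lifetimes are pairs of cell numbers. Let $A_v$ and $R_v$ be the ranges of cells in which $v$ may be added and removed. For $x\le N$, let
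$$g(x)=\max\bigl(\{x\}\cup\{\min R_u:\max A_u<x\}\bigr),$$
and put $g(N+1)=N$. Since $g$ is nondecreasing, the set $C=\{(x,y):1\le x\le N,\ g(x)\le y\le g(x+1)\}$ is a chain of $O(n)$ points in the coordinatewise order.

We claim that the history is linearizable iff each $v$ can be assigned a point of $C\cap(A_v\times R_v)$ so that, for every $t$, at most $K$ values have $x\le t<y$.

A legal schedule satisfies this bound, and FIFO order gives $y_v\ge g(x_v)$. While $y_v>g(x_v+1)$, modify the pair as follows. If $x_v+1\in A_v$, increase $x_v$ by one. Otherwise $\min R_v\le g(x_v+1)$, and we lower $y_v$ to $g(x_v+1)$. Both steps preserve $y_v\ge g(x_v)$, stay in $A_v\times R_v$ and shrink the lifetime. They end at the required assignment.

Conversely, given an assignment, number the values along $C$. Then $x_i\le y_i$, and the bound gives $y_i\le x_{i+K}$. Sort the operations by cell, and break ties by the order
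$$\mathtt{add}(1),\dots,\mathtt{add}(K),\ \mathtt{rem}(1),\ \mathtt{add}(K{+}1),\ \mathtt{rem}(2),\ \dots$$
Additions and removals both occur in numerical order, and $\mathtt{rem}(i)$ comes after $\mathtt{add}(i)$ and before $\mathtt{add}(i{+}K)$. This is a legal linearization, which proves the claim.

Now number the points of $C$. Those available to $v$ form an interval $I_v$, and we reject if it is empty. Those with $x\le t<y$ form an interval $J_t$. Consider integer unknowns $Z_0,\dots,Z_{|C|}$ with the constraints
$$Z_j-Z_{i-1}\ge|\{v:I_v\subseteq[i,j]\}|\quad(i\le j),\qquad Z_j-Z_{i-1}\le K\quad(J_t=[i,j]\ne\varnothing).$$
The prefix counts of an assignment satisfy these constraints. Conversely, take a solution and make $Z_i-Z_{i-1}$ copies of point $i$. A union of sets $I_v$ is a disjoint union of intervals, so the lower bounds imply Hall's condition. The values can therefore be matched to distinct copies, and the upper bounds give the capacity condition.

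This is a system of $O(n^2)$ difference constraints on $O(n)$ unknowns. The Bellman–Ford algorithm decides it over the integers in $O(n^3)$ time [3]. ∎

## E Proofs from Section 8

**Proof of Lemma 8.1.** There are polynomially many checkpoints. To test an edge from $(P,L)$ to $(P',L')$, first check the inclusion of operations. Check also that $L'$ consists of the surviving values of $L$, in their order, followed by new values.

Form a history from the operations of the difference, preceded by sequential additions of $L$. For each new value of $L'$, choose a cell in the interval of its addition, and shrink that interval to a small part of the cell. Do this so that the shrunken intervals are disjoint and ordered as in $L'$. There are $O(n^B)$ choices of cells.

The required run exists iff one of these histories is linearizable for $D'$ or for $D_{p,q}$. Indeed, the shrunken intervals force the final list to be $L'$. Conversely, any such run can be made to meet the shrunken intervals of some choice by rescaling time within each cell. The initial additions are legal, since both policies have capacity at least $B$. Theorems 6.6 and 7.3 decide these instances in polynomial time. ∎

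**Proof of Lemma 8.2.** The runs along a path concatenate to a run of $D$. This run respects $\prec$, because each set $\mathrm{Ops}(P,L)$ is downward closed. So a path implies linearizability.

For the converse, take a legal schedule. An *excursion* is a maximal period during which more than $B$ values are stored, extended to start just before its first addition and to end just after its last removal. Exactly $B$ values are stored at its two ends. By Lemma 3.3, it is a run of $D_{p,q}$.

*Case $q\ge1$.* All values are anchored. At either end $t$ of an excursion, $\mathrm{Fin}(t)$ is $\{w:b_w<t\}$ minus the $B$ stored values, so it is $(2B+1)$-simple. Between excursions we have runs of $D'$. This gives the path.

*Case $q=0$.* Here $p\ge1$. Call an excursion *proper* if it contains a whole lifetime. In any other excursion, every stored value is stored at one of the two ends. So at most $2B$ values are stored at any time outside the proper excursions.

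Let the proper excursions be $(l_1,r_1),\dots,(l_g,r_g)$. Among the lifetimes inside $(l_i,r_i)$, *mark* the one $s_i^-$ that ends first and the one $s_i^+$ that starts last. The marked intervals have three properties.

- They are ordered coordinatewise: $s_1^-\le s_1^+\le s_2^-\le\cdots$.
- None contains another lifetime.
- Each is enclosed by fewer than $p$ values.

Move every value that fits a marked interval to the first marked interval that it fits. Separate the values moved to the same interval by tiny shifts, in FIFO order. All other values keep their lifetimes. From here on we refer to this new schedule, keeping the times $l_i,r_i$ and the marked intervals.

A moved value encloses nothing, and it is enclosed only by unmoved values that enclosed its marked interval. So each $(l_i,r_i)$ is still a run of $D_{p,0}$. Outside these windows, the lists are sublists of the old ones. So the remaining stretches are runs of $D'$, and at most $B$ values are stored at each $l_i$ and $r_i$. It remains to show that $\mathrm{Fin}(l_i)$ and $\mathrm{Fin}(r_i)$ are simple.

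*(a) $\mathrm{Fin}(r_i)$ differs from $\mathrm{Rel}(s_i^+)$ in at most $B+p$ values.*

Suppose that $w\in\mathrm{Rel}(s_i^+)$ is added after $r_i$. Then $r_i<b_w$, so $w$ fits $s_i^+$ and was moved there or earlier, a contradiction. Hence every value of $\mathrm{Rel}(s_i^+)$ is in $\mathrm{Fin}(r_i)$ or is stored at $r_i$.

Conversely, let $w\in\mathrm{Fin}(r_i)$. If $w$ was moved, it fits a marked interval that is at most $s_i^+$, so $w\in\mathrm{Rel}(s_i^+)$. If it was not moved, it starts before $s_i^+$, by the choice of $s_i^+$. It then lies in $\mathrm{Rel}(s_i^+)$ unless it encloses $s_i^+$.

*(b) The set of values added after $l_i$ differs from $E_i=\mathrm{Live}(s_i^-)\setminus\mathrm{Rel}(s_{i-1}^+)$ in at most $B+p$ values.* Here $\mathrm{Rel}(s_0^+)=\varnothing$.

Let $w$ be added after $l_i$. By the first part of (a), $w\notin\mathrm{Rel}(s_{i-1}^+)$. If $w$ was moved, it fits a marked interval that is at least $s_i^-$, so $w\in\mathrm{Live}(s_i^-)$. If it was not moved, it ends after $s_i^-$, by the choice of $s_i^-$. It then lies in $\mathrm{Live}(s_i^-)$ unless it encloses $s_i^-$.

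Conversely, suppose that $w\in E_i$ is removed before $l_i$. Then $w\in\mathrm{Rel}(s_i^-)$, so $w$ fits $s_i^-$. It fits no earlier marked interval, since $w\notin\mathrm{Rel}(s_{i-1}^+)$. So it was moved to $s_i^-$, a contradiction. Hence every value of $E_i$ is added after $l_i$ or is stored at $l_i$.

By (b), $\mathrm{Fin}(l_i)$ differs from $V\setminus E_i$ in at most $2B+p$ values. Since $p\le B$, both $\mathrm{Fin}(l_i)$ and $\mathrm{Fin}(r_i)$ are $O(B)$-simple. The checkpoints at the times $l_1,r_1,\dots,l_g,r_g$ therefore form the required path from $(\varnothing,\epsilon)$ to $(V,\epsilon)$. ∎
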